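\documentclass{article}

\usepackage{hyperref}
\usepackage{booktabs}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ht}{\widetilde{H}}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Curvature and Topology of Compact Decision Boundaries:\\ A Sharp Width Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A neural network with $d$ inputs, a monotone activation and width at most $d$ cannot enclose a bounded region. In this paper, we determine what each additional neuron in a single hidden layer makes possible. First, we prove that the boundary of a bounded decision region of a sigmoid or tanh network with $d+k$ neurons has at most $k-1$ negative principal curvatures at every regular point. In particular, a bounded decision region is convex at width $d+1$, and we characterize the output layers that force convexity at any width. We then prove that the least width at which a bounded decision region can have a $j$-dimensional hole is exactly $d+j+2$. This law holds in every dimension, with no assumption on the weights, for the sigmoid, tanh, arctan, erf, softplus and ReLU activations. Finally, we give versions for single bounded components and for two classes of deep networks, and a method for computing Euler characteristics whose cost is polynomial in $d$ and in an inverse margin when $k$ is fixed.
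\end{abstract}

\section{Introduction}

Which shapes can the decision regions of a given architecture have? Liu and Shen \cite{LiuShen} approached this question through differential geometry. They expressed the curvature of a decision boundary in terms of the weights, gave conditions that make it vanish, and integrated it over compact boundaries to obtain their Euler characteristics. They left open which constraints on architecture and parameters produce convex boundaries, and how to compute the topology in high dimension.

For compact boundaries, one architectural constraint is classical. With $d$ inputs, a network needs width at least $d+1$ to enclose anything \cite{Gori,HaninSellke,Johnson,Beise}. Above this threshold, the existing theory mostly bounds the \emph{number} of components and holes. It does not say how many neurons are needed before a compact boundary can bend inward, carry a handle, or surround a cavity.

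We show that the classical constraint is the first of a sequence of sharp ones. They are governed by the \emph{excess width} $k=n-d$, where $n$ is the number of hidden neurons. The first excess neuron allows a convex body. Each further one allows exactly one more direction of negative curvature, and holes of exactly one more dimension.

Our main results, for networks with one hidden layer, are the following.
\begin{itemize}
\item For sigmoidal activations, the boundary of a bounded decision region has at most $k-1$ negative principal curvatures, and this bound is attained (Theorem \ref{thm:curv}). We deduce a necessary and sufficient condition for an output layer to force convexity (Theorem \ref{thm:convex}).
\item For sigmoidal, softplus and ReLU activations, and for $0\le j\le d-1$, a bounded decision region with a $j$-dimensional hole exists if and only if $n\ge d+j+2$ (Theorem \ref{thm:main}).
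\item For sigmoidal activations and fixed $k$, the Betti numbers and Euler characteristic can be computed with a number of linear programs that is polynomial in $d$ and in an inverse margin (Theorem \ref{thm:algo}).
\item Up to two neurons, the lower bound holds for each bounded component, whatever the network does elsewhere. It therefore applies to classification on compact domains (Theorem \ref{thm:comp}). Theorem \ref{thm:deep} describes some effects of additional layers.
\end{itemize}

Section \ref{sec:related} reviews earlier work and section \ref{sec:prelim} fixes notation. Curvature is treated in section \ref{sec:curv}, convexity in section \ref{sec:convex}, and topology in section \ref{sec:top}. All proofs are collected in section \ref{sec:proofs}. We end with the questions that remain open.

\subsection{Related work}\label{sec:related}

\cite{Gori} shows that sigmoidal networks with at most $d$ hidden units do not draw closed separation surfaces. \cite{HaninSellke,Johnson,Beise} prove unboundedness results for deep networks of width at most $d$. In the same range of widths, \cite{Nguyen} gives conditions for decision regions to be connected, and \cite{RenLim} shows that linked manifolds cannot be separated. The closest result to ours is that of Grigsby and Lindsey \cite{Grigsby}: a decision region of a ReLU network with one hidden layer of width $d+1$ has at most one bounded component. This is the ReLU case $k=1$, $j=0$ of our lower bound.

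\cite{Bianchini,Ergen,Gharesifard} bound the size of Betti numbers in terms of the architecture, and \cite{Lezeau} bounds the degree of the Gauss map of sigmoidal decision boundaries. Our theorems instead identify the degrees in which homology must vanish. \cite{LeeYe} gives sufficient widths for ReLU networks in terms of the shape of the data, and \cite{Guss} studies experimentally the width needed to learn a given homology. \cite{Amos} obtains convexity from convex activations and sign constraints, a mechanism that is unavailable for sigmoids.

The passage from a bound on the index of a Hessian to the vanishing of homology is the argument of Andreotti and Frankel \cite{AF}. See \cite{Gromov} for its use on partially convex domains. The new step here is to derive such a bound from the boundedness of the region alone. We do so by solving a transportation problem between the neurons that are locally convex and those that are locally concave.

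\section{Preliminaries}\label{sec:prelim}

\subsection{Networks and activation functions}

Unless stated otherwise, a network has one hidden layer of width $n=d+k$:
\begin{equation}\label{eq:net}
f(x)=a^{T}\sigma(Wx+b)+c,\qquad x\in\R^d,\quad W\in\R^{n\times d},\quad a,b\in\R^n,\quad c\in\R .
\end{equation}
Its decision region is $D=\{f>0\}$ and its decision boundary is $M=\{f=0\}$. If $d\ge2$ and $M$ is compact, then $f$ has constant sign outside a ball, so $D$ is bounded after replacing $f$ by $-f$ if necessary. We therefore study bounded $D$. We write $w_i^T$ for the $i$th row of $W$ and $\one=(1,\dots,1)^T$.

We call $\sigma$ a \emph{regular sigmoid} if it is a smooth odd bijection $\R\to(-1,1)$ with $\sigma'>0$ on $\R$ and $\sigma''<0$ on $(0,\infty)$, and if the function $\psi$ on $[0,1)$ defined by
\begin{equation}\label{eq:psi}
\psi(0)=0,\qquad \psi\big(1-\sigma(t)\big)=\frac{\sigma'(t)^2}{|\sigma''(t)|}\quad(t>0)
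\end{equation}
is convex. The usual sigmoids are regular:
\begin{itemize}
\item For $\tanh$, we have $\psi(r)=\frac12\big(\frac1{1-r}-(1-r)\big)$.
\item For $\frac2\pi\arctan$, we have $\psi(r)=\frac1\pi\tan\frac{\pi r}2$.
\item For $\operatorname{erf}$, we have $\psi(0+)=0$ and $\psi'(r)=1+1/(2t^2)$ at $r=1-\sigma(t)$, which increases with $r$.
\end{itemize}
The logistic sigmoid $\frac12(1+\tanh\frac t2)$ produces the same functions \eqref{eq:net} as $\tanh$. We also consider softplus, $\sigma(t)=\log(1+e^t)$, and ReLU, $\sigma(t)=\max(t,0)$.

\subsection{Differential geometry and topology}

The index $\ind H$ of a symmetric matrix or quadratic form is its number of negative eigenvalues. It does not increase under linear pullback or under addition of a positive semidefinite form. At a point of $M$ with $\nabla f\ne0$, the principal curvatures are the eigenvalues of the form $-\nabla^2f/|\nabla f|$ restricted to $(\nabla f)^\perp$. They are positive when $D$ is a ball.

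We write $\Ht_j$ for reduced integer homology and $b_j$ for Betti numbers. A nonempty set $X$ \emph{has a $j$-dimensional hole} if $\Ht_j(X)\ne0$. For an open set $X\subset\R^d$, the case $j=0$ means that $X$ is disconnected, and the case $j=d-1$ means that it surrounds a cavity. If $d\ge2$, $D$ is bounded and $0$ is a regular value of $f$, then Alexander duality gives
\begin{equation}\label{eq:alex}
b_j(M)=b_j(D)+b_{d-1-j}(D),\qquad 0\le j\le d-1 .
\end{equation}

We use the following standard results.
\begin{itemize}
\item \emph{Morse theory} \cite{Milnor}. Let $h$ be a Morse function on a manifold $X$ with compact sublevel sets, whose critical points have index at most $q$. For each regular value $s$, the space $X$ is obtained from $\{h\le s\}$, up to homotopy, by attaching cells of dimension at most $q$.
\item \emph{Borsuk--Ulam theorem} \cite{Deimling}. A continuous odd map from the boundary of a bounded symmetric open neighborhood of $0$ in $\R^{m+1}$ to $\R^m$ has a zero.
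\item \emph{Vietoris--Begle theorem} \cite{Spanier}. A continuous surjection between compact subsets of Euclidean spaces with convex fibers induces isomorphisms on \v{C}ech cohomology.
\item \emph{Supply--demand theorem} \cite{Gale}. In a finite bipartite graph, put nonnegative demands on one side and nonnegative supplies on the other. Suppose that the total demand of each set of vertices is at most the total supply of its neighbors. Then a nonnegative flow along the edges meets every demand exactly and exceeds no supply.
\end{itemize}

\section{Curvature of compact decision boundaries}\label{sec:curv}

Boundedness is a condition on the behavior of $f$ at infinity. The following theorem shows that it restricts the curvature at every point.

\begin{thm}\label{thm:curv}
Let $\sigma$ be a regular sigmoid. Suppose that a network of width $d+k$ has a nonempty bounded decision region $D$. Then $k\ge1$, and:

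a) At every point of $M$ with $\nabla f\ne0$, at most $k-1$ principal curvatures are negative.

b) If $k=1$, then $D$ is convex.

\noindent The bound in a) is attained for all $1\le k\le d$.
\end{thm}

To see the mechanism, note that each term of $-f$ is convex on one side of a hyperplane and concave on the other. Suppose that $k+1$ terms are concave at a point of $D$. The other $d-1$ terms are constant along some line through that point, and the oddness of $\sigma$ forces one end of this line to lie in $D$. So at most $k$ terms are concave. The main work is to show that when there are exactly $k$, one concave direction is always lost on passing to the tangent space.

\textbf{Remark.} Boundedness cannot be dropped. At width $d+1$, the exterior of a bounded region is also a decision region. It surrounds a cavity, and all its principal curvatures are negative at some point.

\section{Conditions on network parameters for producing convex decision regions}\label{sec:convex}

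Theorem \ref{thm:curv} b) is a condition on the architecture. It leads to a condition on the parameters that applies at every width and leaves the hidden layer free.

\begin{thm}\label{thm:convex}
Let $\sigma$ be a regular sigmoid and $n\ge2$. Fix $c\in\R$ and $a\in\R^n$ with nonzero entries. The decision region of \eqref{eq:net} is convex for all $d$, $W$ and $b$ if and only if
\[
c+\|a\|_1\le2\min_i|a_i|\qquad\text{or}\qquad c\ge\|a\|_1 .
\]
\end{thm}

The second alternative is the trivial case $D=\R^d$. For the logistic sigmoid $s$, the first says that $\{x:\sum_ia_i\,s(w_i\cdot x+b_i)<1\}$ is convex whenever all $a_i\ge1$, although the defining function is bounded and in general not convex.

\section{Topological properties of compact decision boundaries}\label{sec:top}

\subsection{3D input space}

We begin with surfaces, where the width law reads as follows.

\begin{thm}\label{thm:3d}
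Let $d=3$ and let $\sigma$ be a regular sigmoid or softplus. Among networks for which $M$ is compact and $0$ is a regular value, the least width realizing each property is:
\begin{center}
\begin{tabular}{lc}
\toprule
Property of $M$ & Least width\\
\midrule
nonempty & $4$\\
disconnected & $5$\\
has a component of positive genus & $6$\\
has one component inside another & $7$\\
\bottomrule
\end{tabular}
\end{center}
\end{thm}

In particular, at width at most $5$, the Gauss--Bonnet integral of \cite{LiuShen} equals $4\pi$ on every component of a compact regular boundary.

\subsection{General case: input space of any dimension}

The following theorem is our main result.

\begin{thm}\label{thm:main}
Let $\sigma$ be a regular sigmoid, softplus or ReLU, and let $d\ge1$.

a) If a network of width $d+k$ has a nonempty bounded decision region $D$, then $k\ge1$ and
\[
\Ht_j(D)=0\qquad\text{for all } j\ge k-1 .
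\]

b) For each $0\le j\le d-1$, some network of width $d+j+2$ has a bounded decision region with $\Ht_j(D)\ne0$. If $\sigma$ is smooth, $0$ can be taken to be a regular value.

\noindent Hence the least width of a network whose decision region is bounded and has a $j$-dimensional hole is exactly $d+j+2$.
\end{thm}

Part a) requires neither generic weights nor a smooth boundary. A cavity needs exactly $2d+1$ neurons. By \eqref{eq:alex}, a compact regular boundary with $k\ge2$ satisfies $b_j(M)=0$ throughout the range $k-1\le j\le d-k$.

\subsection{Computing Euler characteristics in high dimension}

Evaluating the Gauss--Bonnet--Chern integral on a grid has a cost exponential in $d$. For compact boundaries, the exponent can be made to depend on $k$ alone.

\begin{thm}\label{thm:algo}
Let $\sigma$ be a regular sigmoid, $\|a\|_1=1$ and $0<\varepsilon<1$. Suppose that $\{f\ge0\}$ is nonempty and compact, and that $f$ has no critical value in $[0,\varepsilon]$. Then the Betti numbers of $D$ and $M$, and hence $\chi(M)$, can be found by solving $(n/\varepsilon)^{O(k^2)}$ linear feasibility problems with $O(n/\varepsilon)$ variables and constraints, followed by linear algebra on integer matrices of size $(n/\varepsilon)^{O(k^2)}$.
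\end{thm}

These counts do not depend on $W$, on $b$, or on the diameter of $D$.

\subsection{Bounded components and deep networks}

A classifier may behave arbitrarily far from the data, so we also want statements about parts of $D$. We call a nonempty bounded union of connected components of $D$ an \emph{enclosed region}.

\begin{thm}\label{thm:comp}
Suppose that a network \eqref{eq:net} has an enclosed region with a $j$-dimensional hole.

a) If $\sigma$ is a regular sigmoid, then $n\ge d+j$.

b) If $\sigma$ is any convex function, then $n\ge d+j+1$.

c) If $\sigma$ is ReLU, then $n\ge d+j+2$.
\end{thm}

Theorem \ref{thm:main} b) shows that c) is sharp and that a) is sharp up to two neurons.

This gives lower bounds from data. Let $O$ be a bounded open set, and let $X\subset O$ be such that $\Ht_j(X)\to\Ht_j(O)$ is nonzero. If $f>0$ on $X$ and $f\le0$ on $\partial O$, then $D\cap O$ is an enclosed region with a $j$-dimensional hole. For example, the experiment in \cite{LiuShen} classifies two concentric spheres. Three nested spheres with alternating labels, however they are deformed, require at least $2d-1$ sigmoidal neurons or $2d+1$ ReLU neurons.

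\begin{thm}\label{thm:deep}
a) Theorem \ref{thm:comp} remains true if the layer of width $n$ is preceded by any number of layers of width at most $d$ with continuous injective activations.

b) Consider a network of any depth with a regular sigmoid activation, whose first two hidden layers have widths $d+k$ and $m$. If all weights after the first layer are nonnegative, then every enclosed region $U$ has $\Ht_j(U)=0$ for $j>k+2m$.

c) For every regular sigmoid, some network with two hidden layers of widths $d+1$ and $2$ has a bounded decision region with a cavity.
\end{thm}

Thus a cavity, which costs $2d+1$ neurons with one hidden layer, costs at most $d+3$ with two. This also shows that the sign condition in b) cannot be removed.

\section{Proofs}\label{sec:proofs}

We delete neurons with $a_i=0$, which can only strengthen the lower bounds. If there is an enclosed region $U$, then $f=0$ on $\partial U$. Moreover $W$ has rank $d$, since otherwise $f$ is constant along a line through each point. In particular $k\ge0$.

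When $\sigma$ is a regular sigmoid, we use its oddness to change the signs of neurons and write
\begin{equation}\label{eq:normal}
f(x)=c-F(Wx+b),\qquad F(t)=\sum_{i=1}^na_i\sigma(t_i),\qquad a_i>0 .
\end{equation}

\subsection{Inequalities at infinity}\label{sec:infinity}

In this subsection and the next, $\sigma$ is a regular sigmoid and $D$ is nonempty and bounded. We scale $f$ so that $\sum_ia_i=1$. Let $V=W\R^d$, a subspace of $\R^n$ of codimension $k$. For $v\in V\setminus\{0\}$ and $t\in\R^n$, define
\[
G_v(t)=F(t)-\lim_{s\to\infty}F(t+sv)=\sum_{i:\,v_i\ne0}a_i\big(\sigma(t_i)-\sgn v_i\big).
\]
There are finitely many such functions, because $G_v$ depends only on the signs of $v$. Since $f\le0$ outside a bounded set, the limit is at least $c$ when $t=Wx+b$. Therefore
\begin{equation}\label{eq:G}
G_v(Wx+b)\le-f(x)\qquad\text{for all }x\in\R^d .
\end{equation}

The following lemma is the core of the paper. Note that $t$ need not be of the form $Wx+b$.

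\begin{lemma}\label{lem:key}
Let $\varepsilon>0$, and let $t\in\R^n$ satisfy $G_v(t)\le-\varepsilon$ for all $v\in V\setminus\{0\}$. Then $k\ge1$ and at most $k$ coordinates of $t$ are nonnegative. If $k$ coordinates are positive, then $\varepsilon<1$ and
\begin{equation}\label{eq:key}
\sum_{i=1}^na_i\frac{\sigma'(t_i)^2}{\sigma''(t_i)}\le-\varepsilon\,\psi(\varepsilon)<0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $J=\{i:t_i\ge0\}$ and $L=\{l:t_l<0\}$. Adding the inequalities for $v$ and $-v$ gives
\begin{equation}\label{eq:pm}
\sum_{i:\,v_i\ne0}a_i\sigma(t_i)<0\qquad(v\in V\setminus\{0\}).
\end{equation}
So no nonzero $v\in V$ is supported in $J$. The coordinate projection $V\to\R^L$ is thus injective, and $|J|\le k$.

From now on suppose that $|J|=k$, which is automatic if $k=0$. The projection is then bijective. For $l\in L$, let $v^l\in V$ project to the $l$th unit vector, and let $N(l)=\{i\in J:v^l_i\ne0\}$. For $T\subset L$, let $N(T)=\bigcup_{l\in T}N(l)$. Put
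\[
\alpha_i=a_i\big(1-|\sigma(t_i)|\big)>0,\qquad \beta_i=a_i|\sigma(t_i)| ,
\]
and write $\alpha(\cdot)$ and $\beta(\cdot)$ for their sums over a set of indices. Applying \eqref{eq:pm} to $v^l$ gives
\begin{equation}\label{eq:H1}
\beta(N(l))<\beta_l .
\end{equation}
Next take $v=-\sum_{l\in T}v^l$ for a nonempty $T\subset L$. Each $l\in T$ contributes $\alpha_l$ to $G_v(t)$. Each other index $i$ in the support of $v$ lies in $N(T)$ and contributes at least $-\alpha_i$. Since $\alpha(N(T))\le1$, we get
\begin{equation}\label{eq:H2}
\alpha(T)\le\alpha(N(T))-\varepsilon\le(1-\varepsilon)\,\alpha(N(T)).
\end{equation}
In particular each $N(l)$ is nonempty, so $k\ge1$, and $\varepsilon<\alpha(J)\le1$.

By \eqref{eq:H2} and the supply--demand theorem, there are numbers $m_{il}\ge0$, vanishing unless $i\in N(l)$, with
\[
\sum_{i\in J}m_{il}=\alpha_l\quad(l\in L),\qquad \sum_{l\in L}m_{il}\le(1-\varepsilon)\alpha_i\quad(i\in J).
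\]
Assume now that $t_i>0$ for all $i\in J$, so that all $\beta_i>0$. For $\alpha\ge0$ and $\beta>0$, define
\[
\Psi(\alpha,\beta)=(\alpha+\beta)\,\psi\Big(\frac{\alpha}{\alpha+\beta}\Big).
\]
By \eqref{eq:psi}, $\Psi(\alpha_i,\beta_i)=a_i\sigma'(t_i)^2/|\sigma''(t_i)|$. Since $\psi$ is convex, $\Psi$ is convex and positively homogeneous, hence subadditive. Also $\Psi\ge0$ and $\Psi(0,\beta)=0$. It follows that $\Psi$ is nonincreasing in $\beta$, and that for fixed $\beta$ it is nondecreasing and superadditive in $\alpha$. Using \eqref{eq:H1} and these properties,
\begin{align*}
\sum_{l\in L}\Psi(\alpha_l,\beta_l)
&\le\sum_{l\in L}\Psi\big(\alpha_l,\beta(N(l))\big)
\le\sum_{l\in L}\sum_{i\in N(l)}\Psi(m_{il},\beta_i)\\
&\le\sum_{i\in J}\Psi\big((1-\varepsilon)\alpha_i,\beta_i\big)
\le(1-\varepsilon)\sum_{i\in J}\Psi(\alpha_i,\beta_i).
\end{align*}
The sign of $\sigma''(t_i)$ is positive on $L$ and negative on $J$. So the left side of \eqref{eq:key} is at most $-\varepsilon\sum_{i\in J}\Psi(\alpha_i,\beta_i)$. Finally, Jensen's inequality with $\psi(0)=0$ and $\sum_{i\in J}a_i\le1$ gives
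\[
\sum_{i\in J}\Psi(\alpha_i,\beta_i)=\sum_{i\in J}a_i\psi(\alpha_i/a_i)\ge\psi(\alpha(J))\ge\psi(\varepsilon).\qedhere
\]
\end{proof}

Inequality \eqref{eq:key} is used through the following fact.

\begin{lemma}\label{lem:lin}
Let $H$ be an invertible symmetric matrix of index $k$, and suppose $\kappa=\xi^TH^{-1}\xi<0$. Then $H$ has index $k-1$ on $\xi^\perp$. If $\mu\kappa\le-1$, then $\ind(H+\mu\xi\xi^T)=k-1$.
\end{lemma}

\begin{proof}
Let $z=H^{-1}\xi$. The splitting $\R^n=\R z\oplus\xi^\perp$ is orthogonal for both forms, and they agree on $\xi^\perp$. Their values at $z$ are $\kappa<0$ and $\kappa(1+\mu\kappa)\ge0$.
\end{proof}

\subsection{A global defining function of small index}

An index bound of $k-1$ inside $D$ would only exclude holes of dimension at least $k$. To gain the last dimension, we replace $-f$ by a function that satisfies the bound on all of $\R^d$.

\begin{lemma}\label{lem:h}
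For each nonempty compact $K\subset D$, there is a smooth $h:\R^d\to\R$ such that $K\subset\{h<0\}\subset D$ and $\ind\nabla^2h\le k-1$ everywhere.
\end{lemma}

\begin{proof}
Let $\mathcal G$ consist of $F-c$ and the functions $G_v$, and let $r=|\mathcal G|$. Each $G\in\mathcal G$ has the form $\sum_{i\in P_G}a_i\sigma(t_i)+\text{const}$ for some set of indices $P_G$. Choose $0<\varepsilon<1$ with $f\ge2\varepsilon$ on $K$. Then choose $\tau>0$ with $\tau\varepsilon\psi(\varepsilon)\ge r$ and $e^{\tau\varepsilon}>r$. Put
\[
\Theta(t)=\sum_{G\in\mathcal G}e^{\tau G(t)},\qquad\theta=e^{-\tau\varepsilon}.
\]
By \eqref{eq:G}, $\Theta(Wx+b)\le re^{-2\tau\varepsilon}<\theta$ on $K$. Conversely, $\Theta(t)\le\theta$ implies $G(t)\le-\varepsilon$ for all $G\in\mathcal G$. Hence
\begin{equation}\label{eq:sandwich}
K\subset\{x:\Theta(Wx+b)<\theta\}\subset D .
\end{equation}

We claim that $\ind\nabla^2\Theta(t)\le k-1$ whenever $\Theta(t)\le\theta$. Write $\lambda_G=e^{\tau G(t)}$, $\xi_G=\nabla G(t)$ and $\gamma_i=\sum_{G:\,i\in P_G}\lambda_G>0$. Then
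\[
\tau^{-1}\nabla^2\Theta=H+\tau\sum_G\lambda_G\,\xi_G\xi_G^T,\qquad H=\diag\big(\gamma_ia_i\sigma''(t_i)\big).
\]
If fewer than $k$ coordinates of $t$ are positive, then $\ind H\le k-1$ and the claim follows. Otherwise Lemma \ref{lem:key} shows that $H$ is invertible of index $k$, and that
\[
\sum_G\lambda_G\,\xi_G^TH^{-1}\xi_G
=\sum_i\gamma_i\,\frac{a_i^2\sigma'(t_i)^2}{\gamma_ia_i\sigma''(t_i)}
\le-\varepsilon\psi(\varepsilon).
\]
So some $G$ has $\tau\lambda_G\,\xi_G^TH^{-1}\xi_G\le-1$. Lemma \ref{lem:lin} now proves the claim, since the remaining rank-one terms are positive semidefinite.

For each $t$, the function $s\mapsto\Theta(t-s\one)$ has negative derivative, and its limits at $\pm\infty$ do not depend on $t$. The limit at $+\infty$ is less than $\theta$ by \eqref{eq:sandwich}. The limit at $-\infty$ is at least $e^{\tau(1-c)}>\theta$, because $D\ne\R^d$ forces $c<1$. Thus the equation
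\[
\Theta\big(Wx+b-h(x)\one\big)=\theta
\]
defines a smooth function $h$ on all of $\R^d$, and $\{h<0\}$ is the middle set in \eqref{eq:sandwich}. Differentiating twice in a direction $e$ gives
\[
(\nabla\Theta\cdot\one)\;e^T\nabla^2h\,e=\hat e^{\,T}\nabla^2\Theta\,\hat e,\qquad \hat e=We-(\nabla h\cdot e)\one ,
\]
where the derivatives of $\Theta$ are taken at a point with $\Theta=\theta$. Since $\nabla\Theta\cdot\one>0$, the claim yields $\ind\nabla^2h\le k-1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:curv}}

By \eqref{eq:G}, Lemma \ref{lem:key} applies to $t=Wx+b$ for every $x\in D$, with $\varepsilon=f(x)$. In particular $k\ge1$.

\textbf{a)} Let $x\in D$. We have $-\nabla^2f=W^THW$ with $H=\diag(a_i\sigma''(t_i))$, and $W$ maps $(\nabla f)^\perp$ into $\xi^\perp$, where $\xi=\nabla F(t)$. Either $\ind H\le k-1$, or $H$ is invertible of index $k$ and \eqref{eq:key} says that $\xi^TH^{-1}\xi<0$. By Lemma \ref{lem:lin}, in both cases $-\nabla^2f$ has index at most $k-1$ on $(\nabla f)^\perp$. A point of $M$ with $\nabla f\ne0$ is a limit of points of $D$, and negative eigenvalues persist under perturbation. So the bound holds there as well.

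\textbf{b)} For $k=1$, the function $h$ of Lemma \ref{lem:h} is convex. Any two points of $D$ therefore lie in a convex subset of $D$.

\textbf{Sharpness.} Put $x_0=-x_1-\dots-x_d$ and
\begin{equation}\label{eq:F0}
F_0(x)=\sum_{i=0}^d\sigma(x_i-R).
\end{equation}
The set $\{F_0<-d\}$ lies in the simplex $\{x_i<R\text{ for all }i\}$, and it contains $0$ for large $R$. Choose a point $p$ in this set with $\nabla F_0(p)\ne0$, and orthonormal vectors $e_1,\dots,e_{k-1}\perp\nabla F_0(p)$. Define
\[
-f(x)=F_0(x)-F_0(p)+\delta\sum_{i=1}^{k-1}\Big(\sigma\big(1+\delta^{-3/4}e_i\cdot(x-p)\big)-\sigma(1)\Big).
\]
The last term is $O(\delta)$ uniformly and vanishes at $p$. Its gradient is $O(\delta^{1/4})$, and its Hessian at $p$ is $\delta^{-1/2}\sigma''(1)\sum_ie_ie_i^T$. For small $\delta$, the region $D$ is bounded and $M$ has $k-1$ negative principal curvatures at $p$. \qed

\subsection{Proof of Theorem \ref{thm:convex}}

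In the notation \eqref{eq:normal}, each $D$ is an affine preimage of $\Omega=\{F<c\}\subset\R^n$, and $D=\Omega$ is possible. So we must decide when $\Omega$ is convex. If $c\ge\|a\|_1$, then $\Omega=\R^n$.

Suppose $c+\|a\|_1\le2\min_ia_i$. Let $t,t'\in\Omega$, and choose $c'<c$ with $F(t),F(t')<c'$. If $t-t'$ does not have entries of both signs, then $F$ is monotone on the segment $[t,t']$, which therefore lies in $\Omega$. Otherwise $t$ and $t'$ lie in a hyperplane $A$ whose normal has positive entries. Every $u\in\{F<c'\}$ satisfies
\[
a_i\sigma(u_i)<c'+\|a\|_1-a_i\le a_i-(c-c'),
\]
so all coordinates are bounded above on this set. Hence $A\cap\{F<c'\}$ is bounded. It is the decision region of a network with $n-1$ inputs and $n$ neurons, so it contains $[t,t']$ by Theorem \ref{thm:curv} b).

Finally, suppose $2a_i-\|a\|_1<c<\|a\|_1$ for some $i$. Fixing the other coordinates at very negative values, we find a line in $\Omega$ parallel to the $i$th axis. If $\Omega$ were convex, its closure would be invariant under translation along that axis. But $\Omega$ has a boundary point, where $F=c$, and $F$ is strictly increasing in $t_i$. This is a contradiction. \qed

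\subsection{Proof of Theorem \ref{thm:main} a) for regular sigmoids}

Let $j\ge k-1$. Take a reduced $j$-cycle in $D$ with compact support $K$, and let $h$ be given by Lemma \ref{lem:h}. Choose a smooth convex radial function $\rho\ge0$ that vanishes on $K$ and grows so fast that $h+\rho\ge0$ outside a compact set. For small $\delta>0$ and $|p|\le1$, the function
\[
\tilde h(x)=h(x)+\rho(x)+\delta|x-p|^2
\]
is negative on $K$ and has compact sublevel sets. It also satisfies $\tilde h\ge h$ and $\ind\nabla^2\tilde h\le k-1$. By Sard's theorem, it is a Morse function for almost every $p$.

Choose a regular value $s<0$ such that $X=\{\tilde h\le s\}$ contains $K$. Then $X\subset D$, and $\R^d$ is obtained from $X$ by attaching cells of dimension at most $k-1$. Since $\R^d$ is contractible,
\[
\Ht_j(X)\cong H_{j+1}(\R^d,X)=0 .
\]
So the cycle bounds in $D$. \qed

\subsection{Proofs for convex activations}\label{sec:convexact}

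Here we prove Theorem \ref{thm:comp} b) and c), and Theorem \ref{thm:main} a) for ReLU and softplus. Let $\sigma$ be convex and let $U$ be an enclosed region. Sorting the neurons by sign, write $f=c-F$ with
\[
F(x)=\sum_{l\in L}a_l\sigma(w_l\cdot x+b_l)-\sum_{i\in J}a_i\sigma(w_i\cdot x+b_i),\qquad a_l,a_i>0 .
\]
The vectors $w_l$, $l\in L$, span $\R^d$. Otherwise $F$ would be concave on a line through a point of $U$, hence nonincreasing on one of the two rays from that point, and this ray would lie in $U$. Thus $|J|\le k$.

Let $\pi(x)=(w_i\cdot x)_{i\in J}$, and let $q\le k$ be its rank. The function $F$ is convex on each fiber of $\pi$, so each fiber meets $D$, and hence $U$, in a convex set. A partition of unity gives a continuous section of $U\to\pi(U)$, and moving along segments in the fibers shows that this map is a homotopy equivalence. Since $\pi(U)$ is open in a $q$-dimensional vector space,
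\begin{equation}\label{eq:rank}
\Ht_j(U)=0\qquad\text{for } j\ge q .
\end{equation}
This proves Theorem \ref{thm:comp} b).

For ReLU and softplus, it remains to treat the case $q=k$. Then $|J|=k$ and $|L|=d$, so after an affine change of variables
\[
F(x)=\sum_{l\in L}a_l\sigma(x_l)-\sum_{i\in J}a_i\sigma\big((Bx)_i+b_i\big),
\]
where $B$ is a $k\times d$ matrix of rank $k$. If $k=0$, then $F$ is nondecreasing in each variable and $U$ is unbounded. So $k\ge1$, and we must show that $\Ht_{k-1}$ vanishes.

\medskip
\textbf{ReLU.} Let $x\in U\setminus\{0\}$. The function $s\mapsto F(sx)$ is concave on $[0,\infty)$. Since $U$ is bounded, it takes the value $c>F(x)$ at some $s>1$. Hence $F(sx)\le F(x)<c$ for $0\le s\le1$. So $U$ is star-shaped about $0$ and has no holes. This proves Theorem \ref{thm:comp} c) and, with $U=D$, the ReLU case of Theorem \ref{thm:main} a).

\medskip
\textbf{Softplus.} Now $U=D$, so $F\ge c$ outside a bounded set. Letting $x_l\to-\infty$, letting $x_l\to+\infty$, and letting $x$ tend to infinity in the direction $-\one$ give, in turn,
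\begin{equation}\label{eq:sp}
B_{il}\ge0,\qquad\sum_{i\in J}a_iB_{il}\le a_l,\qquad c\le0 .
\end{equation}
No column of $B$ is zero, since otherwise $F$ would be increasing in one variable and $D$ would be unbounded. Suppose that $\Ht_{k-1}(D)\ne0$. Cycles have compact support, so we may decrease $c$ slightly and assume $c<0$.

For $z\in\R^k$, let $\Phi(z)=\min\{\sum_la_l\sigma(x_l):Bx=z\}$. A bound on the objective bounds each $x_l$ from above. It then bounds each $x_l$ from below, because the column sums of $B$ are positive. So the minimum is attained, at a unique point $x$ by strict convexity. The Lagrange conditions and the implicit function theorem show that $\Phi$ is smooth, and that $\mu=\nabla\Phi(z)$ satisfies
\[
(B^T\mu)_l=a_l\sigma'(x_l),\qquad\nabla^2\Phi(z)=(BE^{-1}B^T)^{-1},\qquad E=\diag\big(a_l\sigma''(x_l)\big).
\]
For $s\ge0$, put $\Phi_s(z)=\Phi(z)-\sum_{i\in J}a_i\sigma(z_i+b_i+s)$. The set $O=\{\Phi_0<c\}$ equals $B(D)$, which is homotopy equivalent to $D$.

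Take a compact polyhedron in $O$ carrying a reduced $(k-1)$-cycle that does not bound in $O$. By Alexander duality, the cycle bounds once we add all bounded components of the complement of this polyhedron. So one of these components, $Y$, is not contained in $O$, while $\partial Y\subset O$. The maximum of $\Phi_s$ over $\overline Y$ is continuous in $s$, is at least $c$ at $s=0$, and tends to $-\infty$. It therefore equals $c$ for some $s\ge0$. Since $\Phi_s\le\Phi_0<c$ on $\partial Y$, the function $\Phi_s$ has a local maximum $z$ with $\Phi_s(z)=c<0$. We show that this is impossible.

Let $y_i=z_i+b_i+s$ and $E'=\diag(a_i\sigma''(y_i))$. At a local maximum we have $\mu_i=a_i\sigma'(y_i)$ and $\nabla^2\Phi\preceq E'$. Inverting,
\begin{equation}\label{eq:inv}
E'^{-1}\preceq BE^{-1}B^T .
\end{equation}
The function $u\log(1+1/u)$ is increasing and concave on $(0,\infty)$, and so is its square root $\zeta(u)$. For softplus,
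\begin{equation}\label{eq:zeta}
1/\sigma'(t)=1+e^{-t},\qquad\sigma'(t)^2\,\zeta(e^{-t})^2/\sigma''(t)=\sigma(t).
\end{equation}
For each $l$, the numbers $\omega_{il}=B_{il}\mu_i/(a_l\sigma'(x_l))$ are nonnegative and sum to $1$ over $i$. By \eqref{eq:sp} and \eqref{eq:zeta},
\[
\sum_i\omega_{il}\,(1+e^{-y_i})=\frac{\sum_ia_iB_{il}}{a_l\sigma'(x_l)}\le1+e^{-x_l}.
\]
Put $\nu_i=\mu_i\,\zeta(e^{-y_i})$. Jensen's inequality gives $0\le(B^T\nu)_l\le a_l\sigma'(x_l)\,\zeta(e^{-x_l})$. Evaluating \eqref{eq:inv} at $\nu$ and using \eqref{eq:zeta}, we obtain
\[
\sum_{i\in J}a_i\sigma(y_i)=\nu^TE'^{-1}\nu\le\nu^TBE^{-1}B^T\nu\le\sum_{l\in L}a_l\sigma(x_l)=\Phi(z).
\]
Thus $\Phi_s(z)\ge0$, a contradiction. \qed

\subsection{Proof of Theorem \ref{thm:main} b) and Theorem \ref{thm:3d}}

Let $m=j+1$. Let $Z$ be the unit sphere of $\R^m\times\{0\}\subset\R^d$, and let $P=\{x_1=\dots=x_m=0\}$. The sphere $Z$ is a retract of $\R^d\setminus P$. So it suffices to find a bounded region with $Z\subset D\subset\R^d\setminus P$, using $d+m+1$ neurons.

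\medskip
\textbf{Regular sigmoids.} By strict concavity of $\sigma$ on $[0,2]$, there is $\kappa>0$ with
\[
\sum_{i\le m}\big(\sigma(1+x_i)-\sigma(1)-\sigma'(1)x_i\big)\le-4\kappa\qquad\text{on }Z .
\]
Let $\eta_i=2$ for $i\le m$ and $\eta_i=\kappa/(d\sigma'(1))$ for $i>m$. Define $F=F_1+F_2+F_3$ by
\begin{gather*}
F_1=\sum_{i\le m}\big(\sigma(1+x_i)-\sigma(1)\big),\qquad
F_2=R\,\sigma\Big(-\frac{\sigma'(1)}{R\,\sigma'(0)}\sum_{i\le d}x_i\Big),\\
F_3=(R+2m)\sum_{i\le d}\Big(1+\sigma\big(T(x_i-\eta_i)\big)\Big).
\end{gather*}
Choose $R>2m$ so large that $F_2$ is within $\kappa$ of $-\sigma'(1)\sum_ix_i$ on $Z$. Then choose $T>0$ so large that $F_3<\kappa$ on $Z$. Thus $F<-2\kappa$ on $Z$.

Everywhere we have $F_1>-2m$, $F_2>-R$ and $F_3>0$. If $x_i\ge\eta_i$ for some $i$, then $F_3\ge R+2m$, so $F>0$. Now consider the orthant where $x_i<\eta_i$ for all $i$. There $F_2\to R$ as $|x|\to\infty$, so $F>0$ outside a bounded set. At points of $P$ in this orthant, $F_1=0$, and $F_2\ge-\kappa$ because $\sigma(u)\le\sigma'(0)u$ for $u\ge0$. Hence $D=\{F<c\}$ has the required properties for every $c\in(-2\kappa,-\kappa)$. By Sard's theorem, $c$ can be taken to be a regular value.

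\medskip
\textbf{ReLU and softplus.} First let $\sigma$ be ReLU. Put $u_l=x_l-1$ for $1\le l\le d$ and $u_0=-d-\sum_ix_i$. Let $S_l=S-1$ for $1\le l\le m$, and $S_l=S$ for the other indices $0\le l\le d$. For large $S$, the function
\[
F(x)=-\sum_{i\le m}|x_i|+\sum_{l=0}^dS_l\,\sigma(u_l)
\]
tends to $+\infty$ at infinity, is at most $-1$ on $Z$, and is nonnegative on $P$. We have $|u|=2\sigma(u)-u$ and $\sigma(u)=\sigma(-u)+u$, and $\sum_lS_lu_l+\sum_{i\le m}x_i$ is constant. Therefore
\[
F(x)=-2\sum_{i\le m}\sigma(x_i)+\sum_{l=0}^dS_l\,\sigma(-u_l)+\text{const},
\]
which is a network of width $d+m+1$. Take $D=\{F<c\}$ with $c\in(-\frac23,-\frac13)$. The functions $T^{-1}\log(1+e^{Tu})$ converge to ReLU uniformly on $\R$ as $T\to\infty$. So the same construction works for softplus, and again $c$ can be taken to be a regular value.

\medskip
\textbf{Theorem \ref{thm:3d}.} We may assume that $D$ is bounded. A nonempty $M$ needs width $4$ by Theorem \ref{thm:main} a). A regular level of \eqref{eq:F0} slightly above its minimum attains this width, for either activation. By \eqref{eq:alex}, $M$ is disconnected exactly when $b_0(D)+b_2(D)\ge2$, and it has a component of positive genus exactly when $b_1(D)>0$. It has nested components exactly when the complement of $\overline D$ has a bounded component, that is, when $b_2(D)>0$. The remaining entries now follow from Theorem \ref{thm:main} a) and the constructions above, in which the class of $Z$ has infinite order. \qed

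\subsection{Proof of Theorem \ref{thm:algo}}

We use the notation \eqref{eq:normal}, with $t=Wx+b$ and $\delta=\varepsilon/2$. On $(-\infty,0]$, interpolate $\sigma$ linearly between the points where it takes the values $0,-\delta,-2\delta,\dots$, and extend by a constant to the left of the last such point. This gives a convex function $\omega$ with $O(1/\delta)$ linear pieces and $\sigma\le\omega\le\sigma+\delta$.

For $p\in\{0,1,\dots,\lceil1/\delta\rceil\}^n$ with at most $k$ nonzero entries, and for $s\ge0$, let
\[
C_p(s)=\Big\{x:\ \sigma(t_i)\le\delta p_i\text{ for all }i,\quad
\delta\sum_ia_ip_i+\sum_{i:\,p_i=0}a_i\omega(t_i)\le c-s\Big\}.
\]
This is a convex polyhedron. With one auxiliary variable per neuron, it is described by $O(n/\delta)$ linear inequalities. Let $X_s=\bigcup_pC_p(s)$. Clearly $X_s\subset\{f\ge s\}$. If $f(x)\ge s+\delta$, then at most $k$ of the $t_i$ are positive by Lemma \ref{lem:key}, and $x\in C_p(s)$ for $p_i=\max(0,\lceil\sigma(t_i)/\delta\rceil)$. Hence
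\[
\{f\ge2\delta\}\subset X_\delta\subset\{f\ge\delta\}\subset X_0\subset\{f\ge0\}.
\]

We finish with the usual homology inference argument \cite{CEH}. There is no critical value in $[0,2\delta]$, so the inclusions between the three superlevel sets are homotopy equivalences, and these sets are homotopy equivalent to $D$. It follows that $b_j(D)$ is the rank of $H_j(X_\delta)\to H_j(X_0)$. By the functorial nerve theorem for finite closed convex covers \cite{Nerve}, this map is isomorphic to the one induced by the inclusion of the two nerves.

By Theorem \ref{thm:main}, only degrees $j<k$ are needed. So it suffices to test intersections of at most $k+1$ of the $(n/\varepsilon)^{O(k)}$ polyhedra, and each test is a linear feasibility problem. The Betti numbers of $M$ follow from \eqref{eq:alex}, or from $b_0(M)=2b_0(D)$ when $d=1$. \qed

\subsection{Proof of Theorem \ref{thm:comp} a) and Theorem \ref{thm:deep}}

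For an enclosed region we have no information at infinity. The Borsuk--Ulam theorem takes its place.

\begin{lemma}\label{lem:BU}
Let $\sigma$ be a regular sigmoid and $g(x)=B\sigma(Wx+b)$, where $B$ is an $m\times(d+k)$ matrix with nonnegative entries. Let $f=-\Phi\circ g$, where $\Phi$ is continuous and nondecreasing in each variable. At each point $x$ of an enclosed region $U$ of $f$, at most $k+m$ coordinates of $t=Wx+b$ are nonnegative.
\end{lemma}

\begin{proof}
For $u\ge0$ and all $s$,
\begin{equation}\label{eq:mid}
\sigma(u+s)+\sigma(u-s)\le2\sigma(u).
\end{equation}
Indeed, the left side is even in $s$, and for $s\ge0$ its derivative is $\sigma'(u+s)-\sigma'(|u-s|)\le0$.

If the lemma fails at $x$, then at most $d-m-1$ coordinates of $t$ are negative. So there is a subspace $\Pi\subset\R^d$ of dimension $m+1$ orthogonal to all the corresponding $w_l$. By \eqref{eq:mid}, $g(x+v)+g(x-v)\le2g(x)$ coordinatewise for $v\in\Pi$.

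The set $\{v\in\Pi:x+v\in U,\ x-v\in U\}$ is a bounded symmetric open neighborhood of $0$ in $\Pi$. By the Borsuk--Ulam theorem, $g(x+v)=g(x-v)$ at some point $v$ of its boundary. Then $g(x\pm v)\le g(x)$, so $f(x\pm v)\ge f(x)>0$. But one of the points $x\pm v$ lies in $\partial U$, where $f=0$.
\end{proof}

\textbf{Theorem \ref{thm:comp} a).} Each compact subset of $U$ lies in $K=U\cap\{f\ge s\}$ for some regular value $s>0$, and $K$ is a compact manifold with boundary. Define $\pi(x)=(\max(t_i,0))_{i\le n}$. By Lemma \ref{lem:BU} with $m=1$, the set $\pi(K)$ lies in
\[
Q=\{p\in[0,R]^n:\ p\text{ has at most }k+1\text{ nonzero entries}\}
\]
for large $R$. This is a contractible polyhedron of dimension at most $k+1$.

On a fiber of $\pi$, some $t_i$ are fixed and the others are nonpositive. So the fiber is convex and $f$ is concave on it. Its intersection with $\{f\ge s\}$ is convex, and lies in $U$ as soon as it meets $U$. Thus $K\to\pi(K)$ has convex fibers. By the Vietoris--Begle theorem, for $j\ge k+1$ and any field of coefficients,
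\[
H^j(K)\cong\check H^j(\pi(K))\cong\check H^{j+1}(Q,\pi(K))=0 .
\]
The homology of $K$ is finitely generated, so $H_j(K)=0$. Hence $H_j(U)=0$ for $j\ge k+1$. \qed

\medskip
\textbf{Theorem \ref{thm:deep} a).} Write $f=f_1\circ\phi$, where $\phi$ is the first layer. Its weight matrix has rank $d$, so $\phi$ is a homeomorphism onto an open subset of $\R^d$. The set $\phi(U)$ is open and bounded. We have $f_1>0$ on it, and $f_1=0$ on its boundary $\phi(\partial U)$. So $\phi(U)$ is an enclosed region of $f_1$ homeomorphic to $U$. Induction removes all the narrow layers.

\textbf{b)} After changing the signs of $W$ and $b$, the network has the form in Lemma \ref{lem:BU}, with $\Phi$ smooth. Put $\gamma=B^T\nabla\Phi(g(x))$, which has nonnegative entries, and let $g'$ be the Jacobian of $g$. Then
\[
-\nabla^2f=W^T\diag\big(\gamma_i\sigma''(t_i)\big)W+g'^{\,T}(\nabla^2\Phi)\,g' .
\]
On $U$, the first term has index at most $k+m$ and the second has rank at most $m$. So the Hessian of $-\log f$ has index at most $k+2m$. This function has compact sublevel sets in $U$, and adding a generic linear function makes it a Morse function. Hence $U$ has the homotopy type of a complex of dimension at most $k+2m$.

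\textbf{c)} Take $F_0$ from \eqref{eq:F0}, choose $\min F_0<c_1<c_2<-d$, and let
\[
f=\sigma\big(T(F_0-c_1)\big)-\sigma\big(T(F_0-c_2)\big)-1 .
\]
Then $D\subset\{c_1<F_0<c_2\}$, so $D$ is bounded and omits a minimum point $p$ of $F_0$. For large $T$, it contains the boundary of $\{F_0<(c_1+c_2)/2\}$. This set is a bounded open neighborhood of $p$, and it is convex by Theorem \ref{thm:curv} b). Its boundary is a $(d-1)$-sphere and a retract of $\R^d\setminus\{p\}$, so $\Ht_{d-1}(D)\ne0$. \qed

\section{Conclusion and future work}

The excess of the width over the input dimension controls both the curvature and the topology of a bounded decision region. With $k$ excess sigmoidal neurons, the boundary bends inward in at most $k-1$ directions. For sigmoidal, softplus and ReLU networks alike, holes of dimension $j$ first appear at width $d+j+2$. For one hidden layer, these results answer the convexity question of \cite{LiuShen} at the level of the architecture and of the output layer.

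Several questions remain open. For a single bounded component of a possibly unbounded region, our bounds leave a gap of two neurons for sigmoids and one for softplus. For deep networks with weights of both signs, Theorem \ref{thm:deep} c) shows that the excess width no longer limits the dimension of holes, and we do not know whether it limits finer invariants such as the cup length. The question of constant curvature, also raised in \cite{LiuShen}, is not treated here.

\end{document}
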